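# The Maximum Admissible Lipschitz Constant of Systems subject to Element-Wise Nonlinear Uncertainty Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time linear systems with rational data, perturbed by an unknown time-invariant nonlinearity that obeys global element-wise Lipschitz bounds. We show that a positive real number is the maximum admissible Lipschitz constant of such a system if and only if it is the supremum of a computable sequence of rationals. All these numbers occur in one fixed, large dimension, with an uncertainty that consists of independent scalar nonlinearities. The constant can therefore be a noncomputable number, and there is a fixed relative accuracy that no algorithm attains. We also obtain a system for which robust stability fails over a whole interval of Lipschitz constants, although no nonlinearity in that range produces a nonzero periodic orbit.

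## I. Introduction

A robust design for a Lipschitz nonlinear system is judged by the size of the nonlinearity that the closed loop tolerates. Abbaszadeh and Marquez [1] make this size a decision variable in the LMIs for a static output feedback gain, and give norm-wise and element-wise bounds on the tolerable uncertainty. Their conditions are sufficient only. This raises the question of whether a better method could find the true maximum, at least to a prescribed accuracy.

The question belongs to absolute stability theory [2]. Multiplier tests [3] give lower bounds, and Kharitenko [4] recently showed that the O'Shea–Zames–Falb test is not exact. Upper bounds are obtained by constructing a nonlinearity with a periodic orbit [5] or a second equilibrium [6].

Finding a stabilizing static gain is NP-hard [7], but that leaves open the analysis of a given gain. Stability is undecidable for saturated linear systems [8] and polynomial vector fields [9], where the nonlinearity is known exactly. For time-varying matrices, boundedness of all products is undecidable [10]. Even so, the joint spectral radius can be computed to any accuracy, because periodic products approach it [11]. Small perturbations are also known to destroy the computational power of dynamical systems [12]. One might therefore expect a robustness margin to be computable.

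We show that the element-wise margin is not computable, and we determine exactly which values it takes (Theorem 1). The form of the answer recalls the characterization of the entropies of multidimensional subshifts in [13]. The construction uses many scalar nonlinearities, each depending on one state. It does not cover the norm-wise class or a single nonlinearity.

The difficulty is that, above the critical Lipschitz constant, every nonlinearity has room to corrupt a simulated computation. We build a system that can oscillate only if it tests its own nonlinearities at the scale of its own errors. These tests force the errors to vanish. Two ingredients are borrowed. One is Hooper's recursion for Turing machines started in arbitrary configurations [14], used with read-only tracks in the spirit of Jeandel [15]. The other is the affine encoding of tapes [16].

Section II states the problem and three basic lemmas. Section III constructs two auxiliary automata. Section IV builds the uncertain system and proves the main theorem. Section V gives two examples.

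## II. Preliminaries and Problem Statement

Consider the system

$$(\Sigma):\qquad x(t+1)=Ax(t)+\Phi(x(t)),$$

where $A$ may be the closed-loop matrix of a static output feedback. For a nonnegative matrix $\Gamma$, let $\mathcal F(\gamma\Gamma)$ be the set of maps with $\Phi(0)=0$ and

$$|\Phi_i(x)-\Phi_i(x')|\le\gamma\sum_j\Gamma_{ij}|x_j-x'_j|\qquad\text{for all }i,x,x'.$$

For continuously differentiable maps this is the element-wise bound $|\partial\Phi/\partial x|\preceq\gamma\Gamma$. We call $\gamma$ *admissible* if the origin is globally asymptotically stable for every $\Phi\in\mathcal F(\gamma\Gamma)$. The *maximum admissible Lipschitz constant* $\gamma^*(A,\Gamma)$ is the supremum of the admissible $\gamma$.

A real number is *left-computable* if it is the supremum of a computable sequence of rationals. Fix an effective numbering $m=1,2,\dots$ of all programs. Let $\omega_m$ be the supremum of the rationals in $[0,1]$ printed by program $m$, with $\omega_m=0$ if there are none.

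**Lemma 1.** *Let $M_k$ be the supremum of $\|x(k)\|$ over $\|x(0)\|\le1$ and $\Phi\in\mathcal F(\gamma\Gamma)$. The following are equivalent:*

*(a) $\gamma$ is admissible;*

*(b) no $\Phi\in\mathcal F(\gamma\Gamma)$ has a nonzero bounded trajectory on $t\le0$;*

*(c) $M_k<1$ for some $k$.*

*If $A$ and $\Gamma$ are rational and $A$ is Schur stable, then $\gamma^*$ is left-computable or infinite.*

**Proof:** The class is invariant under $\Phi\mapsto r^{-1}\Phi(r\,\cdot)$ for $r\ne0$, and is compact for locally uniform convergence. Hence $M_k$ is attained and $M_{k+l}\le M_kM_l$, so (c) implies (a). A globally asymptotically stable origin attracts bounded sets uniformly, so (a) implies (b).

Suppose (c) fails. Whether or not $(M_k)$ is bounded, the ratio $M_k/\max_{j\le k}M_j$ stays away from zero along a subsequence. Divide the maximizing trajectories by $M_k$, shift time $k$ to $0$, and pass to a limit. This contradicts (b).

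Finally, a scalar Lipschitz function on a finite set extends to the whole space with the same constant (McShane). For rational data, "$M_k<1$" is therefore a first-order sentence about the reals, and is decidable (Tarski). So the admissible rationals can be enumerated. ∎

It is convenient to describe systems by signals. A *network* is a finite list of scalar signals. Each is defined either as a fixed rational linear combination of present and finitely many past signal values, or as $\varphi$ applied to such a combination. There is no cycle of definitions with zero delay. Each nonlinear definition has its own function $\varphi:\mathbb R\to\mathbb R$, with $\varphi(0)=0$.

**Lemma 2.** *A network with arbitrary $\gamma$-Lipschitz nonlinearities can be realized as $(\Sigma)$ with $\Phi$ ranging over $\mathcal F(\gamma\Gamma)$. Here $A$ is rational, and $\Gamma$ is a 0/1 matrix with at most one nonzero entry per row, independent of the coefficients. The trajectories of $(\Sigma)$ are the interleavings of a fixed number of network trajectories with the same nonlinearities.*

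**Proof:** Give the argument of each nonlinearity its own signal. Number the signals $1,\dots,J$ so that zero-delay dependences point to smaller numbers, and compute signal $j$ of time $t$ at time $Jt+j$. All delays are now positive. Impose these recursions at all integer times, and take the recent signal values as the state. ∎

For two $\gamma$-Lipschitz functions $\varphi,\varphi'$, put

$$S(U,e)=\tfrac12\big(\varphi(U+e)+\varphi'(U-e)\big).$$

Then $|S(U,e)-S(U',e')|\le\gamma\max(|U-U'|,|e-e'|)$. The next inequality is our main use of time invariance.

**Lemma 3.** *Let $e,e',e_+,e_-$ lie in an interval of length $\Delta$, and let $U,U'\in[U_-+\Delta,\,U_+-\Delta]$. Then*

$$\gamma|e-e'|\le\gamma(U_+-U_-)+S(U,e)+S(U',e')-S(U_+,e_+)-S(U_-,e_-).$$

**Proof:** For $y,y'\in[y_-,y_+]$, compare the larger point with $y_+$ and the smaller with $y_-$. This gives

$$\varphi(y_+)+\varphi(y_-)-\varphi(y)-\varphi(y')\le\gamma\big(y_+-y_--|y-y'|\big).$$

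Apply this to $\varphi$ at the points $U+e$ and to $\varphi'$ at the points $U-e$, and average. The terms $e_+-e_-$ cancel, and the two absolute values average to at least $|e-e'|$. ∎

### A. Notation

We write $y_+=\max(y,0)$ from now on, and $\operatorname{osc}$ for the supremum minus the infimum of a signal. In the definition of a network, **every occurrence of $\varphi$ or $S$ denotes new, independent nonlinearities.** Multiplying a trajectory by $r\neq0$ gives a trajectory for rescaled nonlinearities with the same difference quotients. We call this *scaling*.

## III. Two Affine Automata

An *affine automaton* is a finite family of rational affine maps $G_j$ of $\mathbb R^d$. A *$\delta$-run* is a sequence $z_0,z_1,\dots$ in $[0,1]^d$ with $\|z_{k+1}-G_{j_k}(z_k)\|_\infty\le\delta$ for some indices $j_k$. A *run* is a $0$-run.

### A. Probes at Every Scale

**Lemma 4.** *There are an affine automaton with a coordinate $u$, and constants $C_0,\delta_0>0$, with the following properties. The automaton has a run. If $0<\delta\le\delta_0$ and $C_0\delta\le\rho\le1/6$, then every $\delta$-run has a time at which $\rho\le u\le19\rho$.*

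**Proof:** Index the maps by $(\beta_1,\beta_2)\in\{(0,0),(1,0),(1,1)\}$ and $\sigma=\pm1$:

$$\alpha^+=\alpha,\quad \theta_1^+=\theta_1+\alpha-\beta_1,\quad \theta_2^+=\theta_2+\alpha\beta_1-\beta_2,\quad \theta_3^+=\theta_3+\tfrac14-\tfrac12\alpha\beta_2,$$

$$y_1^+=\frac{y_1+2\beta_1}3,\qquad y_2^+=(1-\beta_1)y_2+\beta_1\frac{y_2+2\beta_2}3,\qquad u^+=\sigma(y_1-y_2).$$

Every map increases $I=2\theta_3-\alpha\theta_2-\alpha^2\theta_1$ by $\frac12-\alpha^3$. To obtain a run, take $\alpha=\alpha_*:=2^{-1/3}$ and $I=0$. Choose the bits to keep $\theta_1,\theta_2\in[0,1)$, and choose $\sigma$ to keep $u\ge0$.

Now take a $\delta$-run. Over $\lceil\delta^{-1/2}\rceil$ steps, $\alpha$ changes by $O(\sqrt\delta)$ and $I$ stays bounded. Hence $\alpha=\alpha_*+O(\sqrt\delta)$ at all times. It follows that, after $k$ steps,

$$(\theta_1,\ \theta_2+\alpha_*\theta_1)\equiv\text{const}+k(\alpha_*,\alpha_*^2)+O(k\sqrt\delta)\pmod1.\tag{1}$$

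Since $\alpha_*$ is a cubic irrational, $|k_0+k_1\alpha_*+k_2\alpha_*^2|\ge c_0\max|k_i|^{-2}$ for nonzero integer vectors. The Erdős–Turán–Koksma inequality [17] then bounds the discrepancy of $N$ consecutive points $k(\alpha_*,\alpha_*^2)$ by $O(1/H+H^4/N)$ for every integer $H\geq1$. These points therefore enter any square of side $l$ within $O(l^{-10})$ steps.

Choose $n\ge1$ with $2\rho\le3^{-n}<6\rho$, so that $n=O(\log(1/\delta))$. The points $i\alpha_*$, $0\le i\le n$, are $l$-separated modulo 1 for some $l$ of order $n^{-2}$. For small $\delta_0$, any fixed polynomial in $n$ times $\sqrt\delta$ is negligible against $l$. By (1), there is a time $k>2n+2$ at which, modulo 1,

$$|\theta_1-(n\alpha_*-l/2)|\le l/8,\qquad|\theta_2-(n\alpha_*+l/2)|\le l/8.$$

For the exact rotation with present phase $\theta$, the $j$-th last bit is 1 exactly when the fractional part of $\theta-(j-1)\alpha_*$ is less than $\alpha_*$. This bit changes only at $\theta\equiv(j-1)\alpha_*$ and $\theta\equiv j\alpha_*$. Both phases are at least $l/4$ from all these points for $j\le n$, so their last $n$ bits are those of the exact rotation. For $\theta_2$ we count only steps with $\beta_1=1$. At least one of any two consecutive steps is of this kind, because $\alpha_*>1/2$.

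Thus the last $n-1$ bits of the two rotations agree, and the $n$-th last bits differ. Consequently

$$3^{-n}-O(\delta)\le|y_1-y_2|\le3^{1-n}+O(\delta).$$

The next value of $u$ is nonnegative, so it equals $|y_1-y_2|+O(\delta)$. It lies in $[\rho,19\rho]$ if $C_0$ is large. ∎

### B. Verifying a Left-Computable Number

**Lemma 5.** *There is an affine automaton with two constant coordinates $\lambda,s$ such that, for every $m\ge1$ and $s\in[0,1]$, a run with $\lambda=1/m$ and this value of $s$ exists if and only if $s\ge\omega_m$.*

**Proof:** *Step 1: encoding.* We simulate a Turing machine with a work track and two read-only binary tracks. In one step it may inspect and rewrite the scanned cell and its neighbours. The two halves of the tape are stacks. For an alphabet $\{0,\dots,a-1\}$, pushing $\sigma$ is the map $y\mapsto(2\sigma+y)/(2a)$. Popping is the inverse map, and its result lies in $[0,1]$ for at most one $\sigma$.

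Any affine quantity can be required to lie in $[0,1]$ by writing it into a spare coordinate. In this way each nonhalting transition becomes an affine map that tests the control state and the popped symbols. A run then yields a nonhalting computation from some configuration.

We add a coordinate that increases by $s-o$ when the head moves right from a cell whose second read-only bit is $o$. It decreases by the same amount on the reverse move. A similar coordinate is added for $\lambda$ and the first track. In any run, the frequencies of ones on $n$ consecutive visited cells are within $2/n$ of $\lambda$ and $s$. Conversely, the track $o_i=\lfloor(i+1)s\rfloor-\lfloor is\rfloor$ keeps the added coordinate in $[0,1]$, and likewise for $\lambda$.

*Step 2: the test.* Let $\mathcal M$ be a counter machine, with $k$ counters, that can read the two bits at the position given by its first counter. It reads the first track until exactly one number $1/m$ lies within $2/n$ of the observed frequency. Then, for $n=1,2,\dots$, it runs program $m$ for $n$ steps. It halts if a printed rational in $[0,1]$ exceeds the frequency on the first $n$ cells of the second track by more than $2/n$.

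If $s\ge\omega_m$, then $\mathcal M$ never halts. If $s<\omega_m$, it halts within a time that depends only on $m$ and $s$.

*Step 3: the Turing machine.* We use Hooper's recursion [14]. A *frame* consists of an origin bracket, an end bracket, and $k$ pebbles whose distances from the origin are the counters of $\mathcal M$. These marks may share cells. The rules are as follows.

- The head sweeps back and forth between the brackets. Each round trip executes one instruction of $\mathcal M$ and pushes the end bracket one cell outward.
- If the cell beyond the end bracket is not blank, the head erases the end bracket, sweeps back erasing the pebbles, and erases the origin. It then reverses direction and resumes the control state saved in the origin.
- Whenever a sweep enters a blank cell followed by another blank cell, it first makes a *call*. This opens a new frame on these two cells, pointing in the direction of motion. The current control state is saved in the origin, and $\mathcal M$ starts afresh.
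- The machine halts if $\mathcal M$ halts, if a sweep meets the wrong kind of bracket, or if a sweep enters more than $k+2$ nonblank cells.

The *space* of a call is the number of consecutive blank cells available to it. By induction on $n$, a call of finite space $n$ either halts the machine or returns with the tape restored, after at least $n-2$ instructions of $\mathcal M$. A call of infinite space runs $\mathcal M$ without bound. If $s\ge\omega_m$, a call on a blank work track therefore gives a run.

Conversely, every nonhalting computation makes calls of arbitrarily large or infinite space. Suppose the spaces were bounded. Then all calls return, and we may skip them. The remaining sweeps have bounded length, since they cross boundedly many nonblank cells and no long blank stretch. However, the head turns only at brackets, and brackets are only erased or pushed outward. One of these two things happens at least at every second turn. So the sweeps grow without bound, a contradiction.

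Hence, in any run, $\mathcal M$ survives for arbitrarily many instructions. This gives $s\ge\omega_m$. ∎

## IV. Robustness Against Nonlinear Uncertainty

Let $\mathcal H$ be the product of the two automata. Its maps are $G_j$, and its state $z$ includes $u,\lambda,s$. Fix a rational $B$ with $\|G_j(z)\|_\infty+1\le B$ on the cube.

### A. Construction of the System

The network has four parts. A *source* proposes a run of $\mathcal H$. *Residuals* measure its errors. An *amplifier* tests the residuals and itself. A *clock* powers the other parts, and survives only if the errors are small.

We fix $K=4096$ and $T=4K$. We then choose, in this order, a large multiple $Q\ge24T$ of 6, a large integer $K_1\ge2$, and small positive rationals $\nu$ and $\varepsilon\le1/10$. The numbers $\varepsilon$ and $1/m$ enter the network only as coefficients in $[0,1]$. All constants below are independent of both.

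Along with the definitions we give an *ideal* trajectory and ideal nonlinearities, based on a run of $\mathcal H$ with $\lambda=1/m$ and $s=\omega_m$. The ideal clock $X_t$ equals $1,-1,-1,1$ for $t\equiv0,1,2,3\pmod4$. Define

$$q_t=\varphi(X_t+X_{t-1}),\qquad p_t=\tfrac14(q_t+q_{t-2}+q_{t-4}+q_{t-6}).\tag{2}$$

Ideally $\varphi=|\cdot|$, so $p_t=2$ at even times and $p_t=0$ at odd times.

In formulas indexed by $n$, a shift of $n$ by one means a shift of $t$ by two. These formulas are imposed on both parities of $t$. The symbol $\mathbf 1$ denotes the signal $p/2$. The ideal signals in these formulas vanish at odd times, and we describe them at $t=2n$.

**The source.** Its output is $Y=(c,z,(b_j),h,\kappa,w)$. We call $c,b_j,h,\kappa$ the *binary* coordinates. Ideally $Y_n=0$ unless $6\mid n$. For $6\mid n$ in the block $2Qk\le n<2Q(k+1)$, the ideal values are:

- $c=1$, and $z$ is the $k$-th state of the run;
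- $b_j$ indicates whether $G_j$ is applied to that state;
- $h$ indicates whether $n=2Qk$;
- $\kappa=n/6\bmod2$, and $w=\kappa u$.

**Lemma 6.** *For large $Q$ there is a network with input $p$ and output $Y$, independent of the run, with two properties. For arbitrary 2-Lipschitz nonlinearities, on any bounded trajectory on $t\le0$, its signals are bounded by a constant times $\sup|p|$. For the ideal $p$ and any run, some 1-Lipschitz nonlinearities and initial values produce the ideal $Y$.*

**Proof:** For a signal $v$, define its *average* $\bar v$ by

$$y_t=\frac1{2Q-2}\sum_{j=0}^{2Q-3}v_{t-j},\qquad y'_t=\varphi(y_t+p_t),\qquad \bar v_t=2\varphi(y'_t-y'_{t-1})-p_t.$$

Only a difference of $y'$ is used, so for 2-Lipschitz nonlinearities

$$\sup|\bar v|\le\frac{8}{Q-1}\sup|v|+17\sup|p|.\tag{3}$$

Ideally the two nonlinearities are $(y-1)_+$ and $y_+$. If $v$ lies in $[0,1]$ and vanishes at odd times, then $\bar v$ also vanishes at odd times, and $\bar v_n$ is the mean of $v_n,\dots,v_{n-Q+2}$.

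Define a phase signal by $\theta_n=\frac12\mathbf1+2\varphi(\bar\theta_{n-3Q/2-1}-\frac12\mathbf1)$. Averaging delays $\cos(\pi n/Q)$ by $Q/2-1$ and multiplies it by a factor in $[\frac12,1]$. So a linear 1-Lipschitz $\varphi$ sustains $\theta_n=\frac12(1+\cos(\pi n/Q))$.

For a suitable rational $r>0$, the $2Q$ values of $\mathbf1+\theta_n+r\theta_{n-1}$ are distinct and positive. Hence any $2Q$-periodic 0/1 mask $\mu_n$ is a rational multiple of a 1-Lipschitz function of this signal. For $y\in[0,1]$, the product $\mu y$ equals $(y+\mu-\mathbf1)_+$.

Let $b_j(k)$ indicate the map used at step $k$ of the run, and put $F_j(k)=\sum_{i\ge0}2\cdot3^{-i-1}b_j(k+i)$. Then

$$b_j=(3F_j-1)_+-(3F_j-2)_+,\qquad F_j^+=3F_j-2b_j,\qquad z^+=\sum_j\big(G_j(z)-B(1-b_j)\big)_+.$$

So $\xi=(z,F)$ is advanced by a fixed circuit $\Psi$ of affine maps and positive parts. Let $\mu$ indicate the first half of each block, and set

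$$v_n=\Psi\big(\mu_n\bar v_{n-Q}+(1-\mu_n)\bar v_{n-2Q}\big).$$

Here products are realized as above, constants are multiples of $\mathbf1$, and every positive part is replaced by a new $\varphi$. Ideally $v_n=\xi(k)$ throughout block $k$, because $\bar v$ equals $\xi(k)$ on the second half of that block. The ideal $Y$ is obtained from $v$ and masks without further feedback.

The gains from $\bar\theta$ to $\theta$ and from $\bar v$ to $v$ do not depend on $Q$. For large $Q$, (3) therefore bounds $\theta$, then the masks, then $v$, and then $Y$. ∎

The ideal $Y$ satisfies the following constraints, in which the constant terms of $G_j$ are multiplied by $c_n$:

$$\begin{gathered}
0\le Y_n\le c_n\ \text{(in each coordinate)},\qquad \lambda_n=c_n/m,\qquad \textstyle\sum_jb_{j,n}=c_n,\\
\|z_n-G_j(z_{n-2Q})\|_\infty\le B(c_n-b_{j,n-2Q}),\\
\textstyle\sum_{j=0}^{Q/3-1}h_{n-6j}=c_n,\qquad|u_n-u_{n-6}|\le h_n,\\
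\kappa_n+\kappa_{n-6}=c_n,\qquad w_n\le\kappa_n,\qquad0\le u_n-w_n\le c_n-\kappa_n .
\end{gathered}\tag{4}$$

Write (4) as a finite list $\Lambda$ of inequalities $\ell_n\ge0$. Each $\ell$ is linear in $Y$, with delays divisible by 6.

**The residuals.** For $i=1,2$, define the *probes*

$$U^i_n=u_{n-2i+1}-u_{n-2i},\qquad \hat U^i_n=u_{n-2i+1}+u_{n-2i}.$$

Ideally $\hat U^i=|U^i|\le1$. The residuals $r^1,\dots,r^N$ are the signals

$$S(U^i_n,K_1e_n)-\hat U^i_n,\tag{5}$$

$$\varphi(\ell_n-u_{n-1})-\ell_n-u_{n-1}\qquad(\ell\in\Lambda),\tag{6}$$

$$\varphi_*(c_n)-c_n-\varepsilon s_n.\tag{7}$$

In (5), $i=1,2$, and $e$ ranges over the following signals: $c$ plus any coordinate of $Y$; $b$ and $c-b$ for each binary coordinate $b$; and $c_n+\dots+c_{n-5}$.

In (5), the ideal nonlinearities are the distance to the set of ideal values of $\pm K_1e$. Whenever $U^i\ne0$, the values $\pm K_1e$ are at distance at least 2 from the rest of that set. In (6), ideally $\varphi=|\cdot|$. In (7), ideally $\varphi_*(y)=(1+\varepsilon\omega_m)y$. All ideal residuals vanish.

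**The amplifier.** Put $\hat\kappa_n=\kappa_n+\dots+\kappa_{n-5}$ and $V^i_n=\hat U^i_n-2w_{n-2i+1}-2w_{n-2i}$. For $i=1,2$, define

$$\begin{aligned}
d^i_n&=\tfrac12\sum_{j=1}^2S(U^i_n,g^j_n)+\tfrac1N\sum_{l=1}^NS(U^i_n,K_1r^l_n)-2\hat U^i_n, & a^i_n&=\frac K{4T}\sum_{j=1}^{4T}d^i_{n-6j},\\
P^i_n&=\tfrac12\sum_{j=1}^2S(\hat\kappa_n+U^i_n,a^j_n)-\hat\kappa_n-V^i_n, & g^i_n&=P^i_n-P^i_{n-6}.
\end{aligned}\tag{8}$$

Ideally the nonlinearities are $|\cdot|$ in $d^i$ and $\operatorname{dist}(\cdot,2\mathbb Z)$ in $P^i$, and all four signals vanish.

**The clock.** Let $f^0=0,f^1,\dots,f^L$ list the following signals:

- all $\ell\in\Lambda$;
- $\mathbf1-c$ and $\pm(c_n+\dots+c_{n-5}-\mathbf1)$;
- $\varphi(2b-\mathbf1)-\mathbf1$ for each binary coordinate $b$, ideally with $\varphi=|\cdot|$;
- all $\pm r^l$, $\pm a^i$ and $\pm g^i$.

Ideally they are nonnegative at even times and zero at odd times.

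For 2-Lipschitz nonlinearities and a bounded trajectory on $t\le0$, all signals defined so far satisfy

$$|\text{signal}|\le M\sup|X|\tag{9}$$

for a constant $M$. Given Lemma 6, only the loop (8) needs checking. Up to terms bounded by a multiple of $\sup|X|$, we have $\sup|d|\le2\sup|g|$ and $\sup|g|\le2\sup|a_n-a_{n-6}|\le(K/T)\sup|d|$. The loop gain is therefore at most $1/2$.

Choose $\nu\le1/(16M)$, and close the network by

$$Z_t=\frac1{4(L+1)}\sum_{l=0}^L\sum_{j=0}^3S\big(X_t,\ p_{t-j}+\nu f^l_{t-j}\big),\qquad X_{t+1}=-\tfrac12X_{t-1}+\tfrac14(Z_t-Z_{t-2}).\tag{10}$$

The ideal nonlinearities in the term $(l,j)$ are $(-1)^j(1-|y-1|)$ and $(-1)^j(|y+1|-1)$. The second argument of $S$ is at least 2 when $t-j$ is even, and zero otherwise. Hence $Z_t=(-1)^{t+1}X_t=X_{t+1}$, and (10) holds.

**Remark 1.** The ideal trajectory does not converge to zero. All its nonlinearities are 1-Lipschitz except $\varphi_*$, which has slope $1+\varepsilon\omega_m$.

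### B. Persistence Forces Small Errors

In this subsection and the next, the nonlinearities are arbitrary $(1+\varepsilon)$-Lipschitz functions. We assume that the network has a nonzero bounded trajectory on $t\le0$.

**Lemma 7.** *After scaling and passing to limits of time shifts, there is a bounded trajectory on $\mathbb Z$ such that, for all even $t$, all odd $t'$ and all $l$,*

$$p_t=2+O(\varepsilon),\qquad p_{t'}=O(\varepsilon),\qquad f^l_t\ge f^l_{t'}-O(\varepsilon).\tag{11}$$

**Proof:** Say that a nonlinearity has *slope* $\sigma=\pm1$ on a bounded interval if its increment is $\sigma$ times the length, up to $O(\varepsilon)$. It then has this slope on every subinterval. So two intervals with opposite slopes overlap in length $O(\varepsilon)$.

By (9), $X$ is not identically zero. After scaling and taking a limit of shifts, we may assume $|X_0|=\sup|X|=1$. Then $|\nu f^l|\le1/16$.

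*Step 1: one step of the clock.* Suppose $R\in[\frac12,1]$ bounds $|X_{t-12}|,\dots,|X_t|$. Since $p_t-p_{t-2}=(q_t-q_{t-8})/4$, each second argument in (10) changes by at most $1.4R$ between $t-2$ and $t$. Hence

$$|X_{t+1}|\le\tfrac12|X_{t-1}|+\tfrac{1+\varepsilon}4\max\big(|X_t-X_{t-2}|,\,1.4R\big)\le(1+\varepsilon)R.$$

If also $|X_{t+1}|\ge R-O(\varepsilon)$, every inequality used is an equality up to $O(\varepsilon)$. Thus

$$X_{t-1}=-X_{t+1}+O(\varepsilon),\qquad X_{t-2}=-X_t+O(\varepsilon),\qquad|X_t|=R-O(\varepsilon).$$

Moreover, every nonlinearity in (10) has slope $\operatorname{sign}(X_tX_{t+1})$ between its arguments at times $t-2$ and $t$. The argument can be repeated backward a bounded number of times. The slopes then alternate with $t$.

*Step 2: the amplitude is locked.* Put $R_t=\max_{0\le j\le30}|X_{t-j}|$, and call $t$ *tight* if $|X_{t+1}|\ge(1-\varepsilon)R_t$. Let $t$ be tight with $R=R_t\ge\frac12$, and apply Step 1 at $t,\dots,t-12$. Near $t$, on one parity $X_s+X_{s-1}=O(\varepsilon)$, so $p_s=O(\varepsilon)$. On the other parity $p_s=p_*+O(\varepsilon)$, where

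$$p_*=\tfrac12\big(\varphi(2R)+\varphi(-2R)\big),\qquad|p_*|\le2R+O(\varepsilon),$$

and $\varphi$ is the nonlinearity in (2).

Let $\psi$ be the first nonlinearity of the term $l=j=0$. It has opposite slopes on $[-R,R]$ and $[p_*-R,p_*+R]$. These intervals barely overlap, so $|p_*|=2R+O(\varepsilon)$ and they are adjacent.

The time $-1$ is tight and $R_{-1}=1-O(\varepsilon)$. So $\psi$ has a single slope on $[-1,1]$. It follows that every tight $t$ with $R_t\ge\frac12$ has $R_t\ge1-C\varepsilon$, for a fixed $C$.

Given such a $t$, there is an earlier tight time. Otherwise $R_s$ would grow geometrically backward in time. Let $t'$ be the last one. Then $R_s\ge R_t$ for $t'<s\le t$, and Step 1 gives $R_{t'}\ge R_t/(1+\varepsilon)\ge\frac12$. By induction, $R_s\ge1-C\varepsilon$ for all $s<0$.

*Step 3: conclusion.* Among any 31 consecutive times there is now one with $|X|\ge1-C\varepsilon$. So the conclusions of Step 1 hold with $R=1$ at all sufficiently negative times. After a limit of shifts they hold on $\mathbb Z$. Shifting by one and changing sign if necessary, we get the two statements about $p$.

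Let $t$ be even and $t'$ odd. Some $j\in\{0,1,2,3\}$ has $X_{t+j}=-1+O(\varepsilon)$ and $X_{t'+j}=1+O(\varepsilon)$. The first nonlinearity of the term $(l,j)$ then has opposite slopes on

$$[1+\nu f^l_t,\ 3+\nu f^l_{t-2}]\qquad\text{and}\qquad[-1+\nu f^l_{t'-2},\ 1+\nu f^l_{t'}].$$

Their overlap is $O(\varepsilon)$, which proves (11). ∎

**Lemma 8.** *The signals $r^l,a^i,g^i$ have oscillation $O(\varepsilon)$. On one parity of $t$, after a shift of $n$ and possibly a change of sign, $Y_n$ minus a constant vector has the following properties up to $O(\varepsilon)$. It satisfies (4), its binary coordinates are 0 or 1, it vanishes for $6\nmid n$, and $c_n=1$ for $6\mid n$.*

**Proof:** The first claim holds because both signs of these signals are among the $f^l$.

Let $t$ be even and $t'$ odd. Up to $O(\varepsilon)$, (11) gives

$$0\le Y_t-Y_{t'}\le c_t-c_{t'}\le1.\tag{12}$$

For a binary coordinate $b$, it also gives $\varphi(2b_t-1)-\varphi(2b_{t'})\ge1-O(\varepsilon)$. Hence $|2(b_t-b_{t'})-1|\ge1-O(\varepsilon)$, and $b_t-b_{t'}$ is within $O(\varepsilon)$ of 0 or 1.

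Let $\tilde Y_n$ be the value of $Y$ at time $t=2n$ minus its value at time $t=2n-1$. By (11), it satisfies (4) and $\tilde c_n+\dots+\tilde c_{n-5}=1$ up to $O(\varepsilon)$. After a shift of $n$, it therefore has all the stated properties.

The differences $c_t-c_{t'}$ take only two values up to $O(\varepsilon)$. So $c$ has oscillation $O(\varepsilon)$ on at least one parity. Since $\tilde c_n=O(\varepsilon)$ for some $n$, there is a time of the other parity at which $c$ has the same value up to $O(\varepsilon)$. Comparing with that time in (12) shows that all of $Y$ has oscillation $O(\varepsilon)$ on the first parity. On the other parity, $\pm Y=\tilde Y+\text{const}+O(\varepsilon)$. ∎

### C. Small Errors Must Vanish

**Proposition 1.** *For suitable $K_1$ and all sufficiently small $\varepsilon$, the signal $z$ of Lemma 8, after subtracting a constant, scaling, and sampling every $2Q$ steps, is an exact run of $\mathcal H$ with $\lambda=1/m$. Moreover, $\varphi_*$ has a difference quotient of at least $1+\varepsilon\omega_m$.*

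**Proof:** Work on the parity given by Lemma 8. Equations (5)–(8) involve only this parity. Call $n$ *active* if $6\mid n$.

Subtract the constant vector $Y_5$ from $Y$, and scale so that $c_0=1$. The subtraction shifts arguments and outputs in (5)–(8) by constants. This is harmless, because only differences are used below.

The *class* of $n$ is the rounded value of $\kappa$ at the last active time not after $n$. It alternates every six steps. Define three errors.

- $\delta_Y$ is the least number such that $\|Y_n\|_\infty\le\delta_Y$ at inactive times and, at active times, $|c_n-1|\le\delta_Y$, every $\ell_n\ge-\delta_Y$, and every binary coordinate is within $\delta_Y$ of 0 or 1.
- $\delta_r=\max_l\operatorname{osc}r^l$.
- $\delta_A$ is the largest oscillation of $g^i$ on $\mathbb Z$, or of $a^i$ on one class.

By Lemma 8, $\delta=\delta_Y+\delta_r+\delta_A=O(\varepsilon)$. Suppose $\delta>0$, and put

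$$\rho=C_2\delta,\qquad E=\delta_Y+\varepsilon\rho.$$

Here $C_2$ is a large constant that may depend on $K_1$. The letter $C_1$ denotes constants independent of $K_1$ and $C_2$.

*Step 1: a probe at the scale of the error.* Sample $z$ every $2Q$ steps from an active time, and project onto the cube. By (4), this is a $C_1\delta$-run. For large $C_2$ and small $\varepsilon$, Lemma 4 applies. The constraints involving $h$ then give a *stretch* of $Q/3\ge8T$ consecutive active times on which $\rho/2\le u\le20\rho$.

For $i=1,2$, a *test time* $n_+$ is a time of the stretch plus $2i-1$. A test time $n_-$ is a time of the stretch plus $2i$. At these times $U^i=\pm u+O(\delta_Y)$ and $\hat U^i=u+O(\delta_Y)$, with $u\in[\rho/2,20\rho]$.

A time is *free* for $i$ if it is not congruent to $2i-1$ or $2i$ modulo 6. At free times, $U^i$, $\hat U^i$ and $V^i$ are $O(\delta_Y)$. Every time is free for some $i$, and times congruent to 5 are free for both.

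We apply Lemma 3, with $\gamma=1+\varepsilon$, to two free times $n,n'$ and two test times $n_\pm$. In every application the second arguments differ by at most $C_1K_1\delta$. So its hypothesis holds for large $C_2$.

*Step 2: the amplifier.* A *window* is a set $\{n,n-12,\dots,n-12(T-1)\}$. It lies in one class and one residue modulo 6. Let $[g]$ be the supremum, over $i$ and windows $W,W'$, of the mean of $|g^i_n-g^i_{n'}|$ on $W\times W'$. Define $[a]$ in the same way, using windows of equal class. Then $\delta_A\le T^2\max([a],[g])$.

Let $n,n',n_\pm$ have the same class. In class 0, $V^i=\hat U^i+O(\delta_Y)$, and we apply Lemma 3 to the nonlinearities in $P^i$. In class 1, $V^i=-\hat U^i+O(\delta_Y)$, and we apply it to their negatives. This gives

$$\tfrac12\sum_j|a^j_n-a^j_{n'}|\le\pm\big(P^i_n+P^i_{n'}-P^i_{n_+}-P^i_{n_-}\big)+C_1E,$$

with the plus sign in class 0. Add the same inequality for the four times shifted by $-6$, which have the other class. We obtain

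$$\tfrac12\sum_j|a^j_n-a^j_{n'}|\le\big|g^i_n+g^i_{n'}-g^i_{n_+}-g^i_{n_-}\big|+C_1E.$$

Average each of the four times over a window, taking the test windows well inside the stretch. For windows free for $i$, the mean of $|a^j_n-a^j_{n'}|$ is at most $4[g]+C_1E$. Any two windows of one class can be compared through a window of residue 5. Hence

$$[a]\le8[g]+C_1E.\tag{13}$$

Next, Lemma 3 applied to the nonlinearities in $d^i$ gives

$$\tfrac12\sum_j|g^j_n-g^j_{n'}|+\frac{K_1}N\sum_l|r^l_n-r^l_{n'}|\le d^i_n+d^i_{n'}-d^i_{n_+}-d^i_{n_-}+C_1E.\tag{14}$$

Recall that $a^i_k/K$ is the mean of $d^i$ on $J_k=\{k-6,k-12,\dots,k-24T\}$. Let $a_*$ be the mean of $a^i$ on a fixed window of class 0. Every window of class 0 contains a time $k$ with $|a^i_k-a_*|\le[a]$.

Given a window $W$, choose such a $k$ in the class 0 window that starts 6 or 12 steps after the end of $W$. Then $J_k$ contains $W$ and has four times as many elements. Do this for two windows $W,W'$ that are free for $i$. Do the same for two test windows, placed so that the resulting sets consist of test times. The stretch is long enough for this.

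Average (14) over the four sets. The mean of the $d$-terms is at most $4[a]/K$. The left side is nonnegative, so its mean is at least $1/16$ of its mean on $W\times W'$. Comparing through residue 5 again yields

$$[g]\le256[a]/K+C_1E,\qquad K_1\delta_r\le C_1([a]+E).\tag{15}$$

Since $8\cdot256/K=\frac12$, inequalities (13) and (15) imply

$$\delta_A\le C_1E,\qquad\delta_r\le C_1E/K_1.\tag{16}$$

*Step 3: the source.* Let $e$ be one of the signals in (5), and let $n$ be a time at which $e_n-e_5=O(\delta_Y)$. The same estimate holds at all test times, since they are inactive. Choose $i$ for which $n$ is free. Lemma 3 with $n'=5$, together with (16), gives

$$K_1|e_n-e_5|\le2\delta_r+C_1E\le C_1E.$$

This applies in three situations:

- to $c$ plus any coordinate, at all inactive times;
- to $c_n+\dots+c_{n-5}$, at all times;
- to one of $b$ and $c-b$, at each active time.

Hence $Y_n$ at inactive times, $c_n-1$ at active times, and the errors of the binary coordinates are all at most $C_1E/K_1$.

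It remains to treat the inequalities. Let $n$ be active with $\ell_n<0$, so that $|\ell_n|\le\delta_Y$. Compare the residual (6) at $n$ with its value one step after a time of the stretch, where the probe is $u\in[\rho/2,20\rho]$. Using the bound just obtained at inactive times, we get

$$\delta_r\ge-(1+\varepsilon)(u+\ell_n)-\ell_n+u-C_1E/K_1\ge2|\ell_n|-20\varepsilon\rho-C_1E/K_1.$$

Altogether, $\delta_Y\le C_1\delta_Y/K_1+C_1\varepsilon\rho$.

*Step 4: conclusion.* Fix $K_1\ge2C_1$. Then $\delta_Y\le C_1\varepsilon\rho$, and (16) gives

$$\delta\le C_1\varepsilon\rho=C_1C_2\varepsilon\,\delta.$$

This is impossible for small $\varepsilon$. Hence $\delta=0$.

Now (4) holds exactly, so $(z_{2Qk})_{k\ge0}$ is a run with $\lambda=1/m$. By Lemma 5, $s_0\ge\omega_m$. The residual (7) has the same value at $n=0$ and $n=5$. Between these times the argument of $\varphi_*$ changes by 1, and its value changes by $1+\varepsilon s_0$. ∎

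### D. Element-Wise Robustness

**Theorem 1.** *There are a rational $\varepsilon>0$ and a fixed square 0/1 matrix $\Gamma$, with at most one nonzero entry per row, such that the following hold.*

*(a) From $m$ one can compute a rational Schur stable matrix $A_m$ with*

$$\gamma^*(A_m,\Gamma)=1+\varepsilon\omega_m.$$

*(b) For $A=A_m$, no $\Phi\in\mathcal F((1+\varepsilon)\Gamma)$ gives $(\Sigma)$ a nonzero periodic orbit.*

*(c) A positive real number equals $\gamma^*(A,\Gamma)$ for some rational Schur stable $A$ if and only if it is left-computable. Other dimensions and other rational matrices $\Gamma$ give no further positive finite values.*

**Proof:** Fix the constants as above, and realize the network by Lemma 2. Only the coefficient $1/m$ depends on $m$.

(a) By Remark 1, $1+\varepsilon\omega_m$ is not admissible. If a smaller $\gamma$ were not admissible, Lemmas 1 and 2 would give a nonzero bounded network trajectory on $t\le0$. Proposition 1 would then give $\gamma\ge1+\varepsilon\omega_m$, a contradiction. In particular $\gamma=0$ is admissible, so $A_m$ is Schur stable.

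(b) Scaling and limits of shifts preserve periodicity. By Proposition 1, a nonzero periodic orbit would give a periodic run of $\mathcal H$. But by Lemma 4, $u$ takes arbitrarily small positive values along every run.

(c) Necessity, for any rational data, is part of Lemma 1. Conversely, let $\xi>0$ be left-computable. Choose a rational $r$ with $r<\xi<r(1+\varepsilon)$. Then $(\xi/r-1)/\varepsilon=\omega_m$ for some $m$. Dividing the output of every nonlinearity by $r$ leaves $\Gamma$ unchanged and multiplies the margin by $r$. The new margin is $\xi$. ∎

**Corollary 1.** *For this $\Gamma$, no algorithm decides, from a rational Schur stable $A$, whether $\gamma^*(A,\Gamma)=1$ or $\gamma^*(A,\Gamma)=1+\varepsilon$, even when one of the two is promised. Hence no algorithm approximates $\gamma^*$ within relative error $\varepsilon/3$, or within any fixed additive error.*

**Proof:** Given a Turing machine, let program $m$ print 1 if the machine halts, and nothing otherwise. Deciding between the two values would solve the halting problem. For additive errors, rescale as in Theorem 1(c). ∎

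**Corollary 2.** *Consider discrete-time Lur'e systems with rational data and a sufficiently large fixed number of independent scalar nonlinearities, each vanishing at zero and with slopes in $[0,k]$. The supremum of the $k$ for which absolute stability holds is not computable.*

**Proof:** Substitute $\varphi(y)=\psi(y)-y$ in every nonlinear definition. If $\psi$ has slopes in $[0,k]$, then $\varphi$ has slopes in $[-1,k-1]$. The equivalences in Lemma 1 hold for this class with the same proof. Remark 1 and Proposition 1 show that the supremum is $2+\varepsilon\omega_m$. ∎

**Remark 2.** Corollary 1 also applies to the best margin over static output feedback gains. To see this, append a decoupled scalar state that carries the only input and output.

**Remark 3.** By Lemma 1, a hierarchy of sufficient conditions can converge to $\gamma^*$ from below. By Corollary 1, no such computable hierarchy has a computable rate of convergence on all systems. Likewise, no algorithm produces upper bounds that converge to $\gamma^*$ on all systems.

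## V. Examples

Let $\xi$ be the sum of $2^{-m}$ over all programs $m$ that halt. This number is left-computable and not computable. By Theorem 1(c), it is the maximum admissible Lipschitz constant of one system with rational coefficients. Even an algorithm written for this system alone cannot approximate its margin to arbitrary prescribed accuracy.

Next let program $m$ print nothing, so that $\gamma^*(A_m,\Gamma)=1$. Robust stability fails for every $\gamma\in[1,1+\varepsilon]$. By Theorem 1(b), no nonlinearity in this range has a second equilibrium or a nonzero periodic orbit. An exhaustive search for periodic counterexamples therefore overestimates the margin by a factor of at least $1+\varepsilon$.

## VI. Conclusions

For discrete-time systems with rational data and global element-wise Lipschitz uncertainty, the positive finite values of the maximum admissible Lipschitz constant are exactly the positive left-computable numbers. This holds in a fixed dimension and with independent scalar nonlinearities. The margin can be approached from below, but its distance from a certified bound cannot in general be computed. We have not estimated the dimension or the gap $\varepsilon$. The corresponding questions for the norm-wise class and for a single scalar nonlinearity are not settled here.
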